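# Bandit Task Assignment with Aborts: The Price of Dependence between Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit task assignment (Ito et al., NeurIPS 2023), a player runs at most $M$ of $N$ tasks at a time under a combinatorial constraint. With bounded processing times, regret $\tilde O(\sqrt{MNT})$ is achievable however the tasks started in the same round depend on one another. This study shows that the guarantee breaks down once the player and the benchmark may abort running tasks.

For $M\ge2$, rewards in $[0,1]$ and processing times between $C_{\rm l}$ and $C_{\rm u}$, the largest fraction of the optimal reward that can be guaranteed up to $o(T)$ is exactly $C_{\rm l}/C_{\rm u}$. An algorithm that never aborts attains it.

Sublinear regret returns if rewards take $k\ge2$ equally spaced values and processing times lie in $\{1,\dots,C\}$, $C\ge2$. Suppose that there are $K$ maximal feasible sets, all of size $M\ge2$, as in a matroid, and let $d=K(kC)^{M-1}$. For $T\ge d^3$, the minimax regret is $\sqrt{dT}$ up to factors $2^{O(M)}\mathrm{poly}(C,\log T)$. For independent tasks, the regret remains $\mathrm{poly}(M,C)\sqrt{NT\log T}$.

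## 1 Introduction

This paper asks how far the guarantees for *bandit task assignment* [1] extend when tasks can be aborted. In that problem, a player repeatedly starts tasks while keeping the set of running tasks in a family $\mathcal A$. Each task has a random processing time and a random reward, which are seen when it completes. Tasks started in the same round may have an arbitrary joint distribution, as when they work on the same input.

Ito et al. [1] showed that this dependence is harmless. Repeating one fixed set of tasks is nearly optimal, a linear optimization oracle finds that set, and it can be learned with regret $\tilde O(\sqrt{MNT})$. They closed by suggesting that the player be allowed to abort tasks, as a way to dispense with known bounds on the processing times. We study this modified problem and keep their notion of regret: the benchmark knows the distribution and has the same actions as the player.

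With aborts, dependence matters. When one task completes, its result carries information about the tasks started with it, and so about which of them should be abandoned. A task can be worth running for this information alone. Our results give the following rates for sufficiently long horizons.

**Example 1** (No constraint). Suppose that all $N$ tasks can run at once. Without aborts there is nothing to learn. With aborts, binary rewards and processing times at most $16$, every algorithm has worst-case regret $\Omega(\sqrt{2^NT})$.

**Example 2** (Uniform matroid). Suppose that any $M\ge2$ of the $N$ tasks can run together and that rewards take $k$ equally spaced values. Fix $M$ and a bound $C\ge2$ on the processing times. Aborts raise the minimax regret from $\tilde O(\sqrt{NT})$ to $\tilde\Theta(\sqrt{N^Mk^{M-1}T})$.

**Example 3** (Matching constraint). Suppose that each of $M$ workers can do each of $n\ge M$ jobs. Under the same assumptions, the minimax regret is $\tilde\Theta(\sqrt{n^Mk^{M-1}T})$.

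### 1.1 Contribution

Our main result concerns $k$ equally spaced reward values and processing times in $\{1,\dots,C\}$, where $M,k,C\ge2$. Let $K$ be the number of feasible sets of the largest size $M$, and let $d=K(kC)^{M-1}$. For every constraint and every $T\ge d^3$, we prove the regret lower bound
$$\Omega\left(\frac{\sqrt{dT}}{4^MC^3\ln(kC)}\right).$$
If all maximal feasible sets have size $M$, we give an algorithm with regret $O(2^M\sqrt{CdT\ln T})$.

The two factors of $d$ reflect two decisions. The player must find the best of $K$ sets. For that set, it must learn what to do after each of about $(kC)^{M-1}$ partial results. One might hope to identify the set cheaply and then learn a single abort rule. The main technical difficulty is to show that the two costs multiply.

Planting a signal in one set is not enough, because a signal can be detected much faster than it can be learned. We therefore plant a signal in *every* set. One signal is worth far more than the others, but the entries of all of them have the same low-order moments. Recognizing the good set then takes almost as many samples as learning every signal. A parity construction ensures that running one set reveals nothing about any other.

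**Summary of contributions.**

(i) For the class of distributions in [1] and $M\ge2$, the best fraction of the optimal reward that can be guaranteed is exactly $C_{\rm l}/C_{\rm u}$. The algorithm of [1] attains it without aborting (Theorem 4.2).

(ii) For $k$ reward values, we prove the two bounds above. They match up to logarithms when $M$ and $C$ are fixed, all maximal sets have equal size, and $T\ge d^3$ (Theorems 4.1 and 4.3).

(iii) For independent tasks, the regret is $O(M^2\sqrt{CNT\ln T})$, even with real rewards (Theorem 4.1). Thus the blow-up requires both aborts and dependence.

(iv) Even for a known distribution and a uniform matroid, the optimal reward is NP-hard to approximate within any factor below $C/12$, for $C\ge13$ (Proposition 2.3).

## 2 Problem Setup

Let $\mathcal A\subseteq2^{[N]}$ be closed under taking subsets, and let $M=\max_{A\in\mathcal A}|A|$. Write $\mathcal B=\{B\in\mathcal A:|B|=M\}$ and $K=|\mathcal B|$. We call $\mathcal A$ *pure* if all its maximal sets belong to $\mathcal B$.

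For each round $t\in[T]$, a vector $z_t=((r_{ti},c_{ti}))_{i\in[N]}$ is drawn independently from an unknown distribution $\mathcal D$ on $([0,1]\times\{C_{\rm l},\dots,C_{\rm u}\})^N$, where $1\le C_{\rm l}\le C_{\rm u}$. At the beginning of round $t$, the player aborts any running tasks it wishes and then starts a set of idle tasks. The resulting running set must lie in $\mathcal A$. A task may be aborted and restarted in the same round.

An *attempt* of task $i$ started in round $t$ completes at the end of round $t+c_{ti}-1$, unless it was aborted earlier. On completion, the player observes and receives $r_{ti}$. Attempts that are aborted, or unfinished after round $T$, earn nothing.

Let $\mathrm{ALG}_T$ be the player's expected reward. Let $\mathrm{OPT}_T$ be the supremum of the expected reward over policies that know $\mathcal D$ but see the $z_t$ only through the same feedback. The regret is
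$$R_T=\mathrm{OPT}_T-\mathrm{ALG}_T\ge0 .$$
Algorithms may be randomized and may know every parameter other than $\mathcal D$.

For $k,C\ge2$, a *$(k,C)$-instance* is a distribution with rewards in $\{0,\frac1{k-1},\dots,1\}$ and processing times in $[C]$. Throughout, $d=K(kC)^{M-1}$.

The attempts started in one round form a *cohort*, which is *active* while one of its members runs. The *record* of an active cohort consists of:

- its set of tasks;
- its age $a$, the number of rounds it has already run;
- the status of each member: running, aborted after $j$ rounds, or completed after $j$ rounds with reward $r$, where $1\le j\le a$.

The three statuses reveal, respectively, that $c_i>a$, that $c_i>j$, and that $z_i=(r,j)$. Let $E_h$ be the intersection of these events for a record $h$. A *rule* is a deterministic way to decide, from a cohort's record, which of its members to abort.

**Lemma 2.1.** *For any policy, the following hold.*

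*(a) Fix the policy's random seed and all $z_s$ with $s\ne t$. Then the set started in round $t$ is determined, and its cohort is handled by a rule. Here the end of the horizon counts as an abort.*

*(b) In a $(k,C)$-instance, condition on the history up to and including the decisions of a round. Then the vectors $z_s$ of the active cohorts are independent, and the one with record $h$ has law $\mathcal D(\cdot\mid E_h)$.*

Proofs not given in the text are in the appendix. Let $q_i=\mathbf E[r_{ti}]/\mathbf E[c_{ti}]$ and $q^*=\max_{A\in\mathcal A}\sum_{i\in A}q_i$. Without aborts, the optimal reward is at most $(T+C_{\rm u})q^*$ [1, Proposition 2.2]. With aborts, only a weaker bound holds.

**Proposition 2.2.** *We have $\mathrm{OPT}_T\le\frac{C_{\rm u}}{C_{\rm l}}Tq^*$.*

Unless P = NP, no efficiently computable substitute for $q^*$ avoids a factor of this order.

**Proposition 2.3.** *Fix $C\ge13$. It is NP-hard to approximate $\mathrm{OPT}_T$ within a factor smaller than $C/12$, even for a uniform matroid and a $(2,C)$-instance given by listing its support and probabilities.*

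## 3 Algorithm

The algorithm plans optimistically in a Markov decision process (MDP) whose states are lists of records. We describe it for $(k,C)$-instances.

Let $\mathcal H$ be the set of records of active cohorts with ages in $\{0,\dots,C-1\}$, and let $H=|\mathcal H|$. A record can be specified by a maximal set containing its tasks, one running member, the age, and an entry for each other element of the maximal set. That entry is "absent", "running", or one of at most $(C-1)(k+1)$ other statuses. Hence, for pure $\mathcal A$,
$$H\le KMC\,(C(k+1))^{M-1}\le MC(3/2)^{M-1}d.\tag{1}$$

Running a cohort with record $h$ for one round produces an *outcome* and a *payoff*.

- If some member is still running afterwards, the outcome is the updated record. The payoff is the reward just earned.
- Otherwise, for each member that has just completed, we toss a coin whose bias is its reward. The outcome and the payoff are both the number of heads.

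The coins preserve expected rewards and discard information that no decision can use. This is what gives the exponent $M-1$ instead of $M$. Let $O_h$ be the set of outcomes of $h$. An updated record determines its predecessor, so
$$\sum_{h\in\mathcal H}|O_h|\le(M+2)H.\tag{2}$$

A *model* $Q$ assigns a distribution $Q_h$ on $O_h$ to each record. It defines an MDP in which the state lists the records of the active cohorts, an action aborts and starts tasks, and the active cohorts then draw their outcomes independently. Let $V_n^Q(x)$ be the optimal expected payoff in $n$ rounds from state $x$. By Lemma 2.1(b), $\mathcal D$ induces a model $P$ with $\mathrm{OPT}_T=V_T^P(\emptyset)$. The value function of any model varies little between states.

**Lemma 3.1.** *For all $Q$, $n$ and $x$, we have $V_n^Q(\emptyset)\le V_n^Q(x)\le V_n^Q(\emptyset)+M$.*

**Algorithm 1** (Phased optimistic planning over records). Set $\ell=\lceil\sqrt{T/H}\rceil$. Repeat the following for $\lfloor T/\ell\rfloor$ phases.

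1. Abort all running tasks.
2. For each $h$, let $n(h)$ be the number of outcomes of $h$ seen so far, and let $\hat P_h$ be their empirical distribution, chosen arbitrarily if $n(h)=0$. Set
$$w(h)=\min\Big\{2,\sqrt{2(|O_h|+3\ln T)/n(h)}\Big\}.$$
3. Choose $Q$ to maximize $V_\ell^Q(\emptyset)$ subject to $\|Q_h-\hat P_h\|_1\le w(h)$ for all $h$.
4. Follow an optimal $\ell$-round policy for $Q$.

If the tasks are known to be independent under $\mathcal D$, we treat every attempt as a cohort of its own. A record is then a task and an age, so $H\le NC$. Given the history, the running attempts are independent, each conditioned only on its age. Rewards enter only through the coins, so this version accepts arbitrary rewards in $[0,1]$.

## 4 Regret Analysis

We first state the upper bound, and then show that its restrictions and its size are essentially unavoidable.

**Theorem 4.1.** *Let $T\ge2$. If $\mathcal A$ is pure, Algorithm 1 has*
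$$R_T=O\big(2^M\sqrt{CdT\ln T}\big)$$
*on every $(k,C)$-instance. For any $\mathcal A$ and independent tasks with rewards in $[0,1]$ and processing times in $[C]$, the version for independent tasks has $R_T=O(M^2\sqrt{CNT\ln T})$.*

### 4.1 Real-Valued Rewards

For unrestricted rewards and dependence, the ability to abort does not improve the fraction of $\mathrm{OPT}_T$ that the player can guarantee.

**Theorem 4.2.** *Fix $C_{\rm l}\le C_{\rm u}$ and any $\mathcal A$ with $M\ge2$.*

*(a) For every $\mathcal D$ and $T\ge2$, the algorithm of [1], which never aborts, satisfies*
$$\mathrm{ALG}_T\ge\frac{C_{\rm l}}{C_{\rm u}}\mathrm{OPT}_T-O(\Gamma_T),\qquad\Gamma_T=\frac{\sqrt{C_{\rm u}NMT\ln T}}{C_{\rm l}}+\frac{C_{\rm u}^2}{C_{\rm l}^2}NM\ln T.$$

*(b) For every $\eta>0$ there is $\kappa>0$ with the following property. For all sufficiently large $T$ and every algorithm, some $\mathcal D$ satisfies*
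$$\mathrm{OPT}_T\ge\kappa T\qquad\text{and}\qquad\mathrm{ALG}_T\le\Big(\frac{C_{\rm l}}{C_{\rm u}}+\eta\Big)\mathrm{OPT}_T.$$

Consequently, the minimax regret is linear in $T$ exactly when $M\ge2$ and $C_{\rm l}<C_{\rm u}$. If $C_{\rm l}=C_{\rm u}$, part (a) gives sublinear regret. If $M=1$, only the marginals of $\mathcal D$ matter, so the bound for independent tasks applies.

### 4.2 Regret Lower Bound

**Theorem 4.3.** *Let $M,k,C\ge2$ and $T\ge d^3$. For every $\mathcal A$ and every algorithm, some $(k,C)$-instance has*
$$R_T=\Omega\left(\frac{\sqrt{dT}}{4^MC^3\ln(kC)}\right),$$
*where the implied constant is absolute.*

**A neutral task.** We start from a law $\nu$ of $z=(r,c)$ under which aborting neither helps nor hurts. Set
$$\beta=\frac1{2C},\qquad\pi=\Big(1-\frac1C\Big)^{C-1}\in\Big[\frac1e,\frac12\Big],\qquad b=\pi\beta(1-\beta)\ge\frac1{8C}.$$
Let $\Pr[c=j]=\frac1C(1-\frac1C)^{j-1}$ for $j<C$, so that $\Pr[c=C]=\pi$. Given a value $c<C$, the reward is uniform on the $2\lfloor k/2\rfloor$ allowed values other than $1/2$. Given $c=C$, it is Bernoulli with mean $\beta$. At every age, one more round of running earns $\beta$ in expectation.

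If $c<C$, we call $(c,|r-\frac12|)$ the *label* of $z$ and $\sigma(z)=\operatorname{sgn}(r-\frac12)$ its *sign*. Given the label, the sign is uniform. If $c=C$, we set $\sigma(z)=0$. Define also $\psi(z)=(r-\beta)\mathbf 1[c=C]$, so that $\mathbf E_\nu[\psi\mid c]=0$ and $\mathbf E_\nu[\psi^2]=b$.

**Hidden signals.** For each $B\in\mathcal B$, fix a *leader* $i_B\in B$ and let $B^-=B\setminus\{i_B\}$. Put $\chi_B=\prod_{i\in B^-}\sigma(z_i)$. When $\chi_B\ne0$, let $u_B$ be the vector of labels of the tasks in $B^-$. Let $p(u)$ be the probability, under the product of $\nu$, that $\chi_B\neq0$ and $u_B=u$. Set
$$m=(C\lfloor k/2\rfloor)^{M-1},\qquad\gamma=(1-\pi)^{M-1}\ge2^{1-M}.$$
There are at most $m$ label vectors, each has $p(u)\le1/m$, and $\sum_up(u)=\gamma$.

A *table* $\theta_B$ assigns a real number to each label vector. For tables with $\sum_B\|\theta_B\|_\infty\le1$, let $\mathcal D_\theta$ have density
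$$1+\sum_{B\in\mathcal B}\theta_B(u_B)\,\chi_B\,\psi(z_{i_B})\tag{3}$$
with respect to $\nu^{\otimes N}$, where a term is zero if $\chi_B=0$.

The term of $B$ integrates to zero over any single coordinate in $B$. Hence (3) is a probability density, and its marginal on any set of fewer than $M$ tasks is a product of $\nu$. Its marginal on $B\in\mathcal B$ has density $1+\theta_B(u_B)\chi_B\psi(z_{i_B})$, which involves no other table.

The first lemma says that the worth of a set is governed by the weighted $\ell_1$ norm
$$g_B=\frac b2\sum_up(u)|\theta_B(u)|.$$
Let $n_B$ be the number of cohorts with task set $B$, and let $\tau_B$ be the total number of rounds for which their leaders run. A cohort of size $M$ can start only when nothing else is running. Therefore
$$\sum_Bn_B\le T,\qquad\sum_B\tau_B\le T,\qquad\tau_B\le Cn_B.\tag{4}$$

Suppose that the cohort of round $t$ has task set $B\in\mathcal B$, and that its leader runs a $C$-th round after all other members have completed. In that case define its *bonus* as $Y_t=\beta(1-\beta)\theta_B(u_B)\chi_B$, evaluated at $z_t$. In all other cases let $Y_t=0$.

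**Lemma 4.4.** *There are numbers $\lambda_B\in[g_B/C,\,g_B]$ such that, under $\mathcal D_\theta$, every algorithm satisfies*
$$\mathrm{ALG}_T-\beta MT\le\sum_t\mathbf E[Y_t]\le\sum_B\lambda_B\mathbf E[\tau_B],$$
*whereas $\mathrm{OPT}_T-\beta MT\ge(T-C)\max_B\lambda_B$.*

The second lemma limits what samples reveal about one table entry.

**Lemma 4.5.** *Fix $B$, a label vector $u$, and values in $[-1,1]$ for all other entries of $\theta_B$. Let $\epsilon\le1$. Consider two laws for $\theta_B(u)$ on $[-\epsilon,\epsilon]$ whose moments of all orders below $J$ agree. Draw $\theta_B(u)$ from either law, and then draw $n$ independent samples from the marginal on $B$. The two resulting laws of the samples have total variation distance at most*
$$\Big(\sum_{j\ge J}\frac{\rho^j}{j!}\Big)^{1/2},\qquad\text{where }\rho=\frac{nb\epsilon^2}{m}.$$

The third lemma gives two laws with matching even moments and very different means.

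**Lemma 4.6.** *For every integer $L\ge1$ and every $\delta\in(0,\frac12]$, there are random variables $\xi_0\in[0,L]$ and $\xi_1\in[\delta,L]$ such that $\mathbf E[\xi_0^{2j}]=\mathbf E[\xi_1^{2j}]$ for $0\le j\le L$, and $\mathbf E[\xi_0]\le6\delta^2\sqrt L$.*

**Proof of Theorem 4.3.** Let $L=\lceil\log_2m\rceil+2$. Since $C\le m$, $L\le2m$ and $d\ge2Km$, the assumption on $T$ gives
$$T\ge CLK^3m\qquad\text{and}\qquad T\ge8C.\tag{5}$$
We construct a prior on $\theta$ under which the average regret is
$$\Omega\big(\gamma\sqrt{KmT}/(C^3L)\big).\tag{6}$$
This implies the theorem, because $\gamma\ge2^{1-M}$, $Km\ge3^{1-M}d$, $L=O(M\ln(kC))$ and $M(2\sqrt3)^M=O(4^M)$.

*Case 1: $K\ge32C$.* Set
$$\epsilon=\sqrt{\frac{LKm}{12bT}},\qquad\delta=\frac1{384C\sqrt L},\qquad\lambda=\frac{b\gamma\epsilon\delta}{2LC},\qquad n_0=\Big\lfloor\frac{4T}K\Big\rfloor.$$
By (5), $K\epsilon\le1$, so all tables with entries in $[-\epsilon,\epsilon]$ are allowed in (3).

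For $v\in\{0,1\}$, let $\Pi_v$ be the law of a table whose entries are independent copies of $\pm\epsilon\xi_v/L$, with independent uniform signs. Under $\Pi_1$, we always have $g_B\ge C\lambda$, and hence $\lambda_B\ge\lambda$. Under $\Pi_0$,
$$\mathbf E[g_B]\le\frac{b\gamma\epsilon}{2L}\cdot6\delta^2\sqrt L=\frac\lambda{64}.$$
Let $\Pi_0'$ be $\Pi_0$ conditioned on $g_B\le\lambda/8$. By Markov's inequality, $\Pi_0'$ and $\Pi_0$ are within total variation distance $1/8$.

We claim that $n_0$ samples from the marginal on $B$ cannot separate $\Pi_0'$ from $\Pi_1$. Pass from $\Pi_0$ to $\Pi_1$ one entry at a time. At each step, condition on the other entries and apply Lemma 4.5 with $J=2L+2$ and $\rho\le L/3$. The required moments agree because all odd moments vanish. Since
$$\sum_{j\ge J}\frac{\rho^j}{j!}\le\Big(\frac{e\rho}J\Big)^J\le2^{-J},$$
the at most $m$ steps change the law of the samples by at most $m2^{-L-1}\le1/8$. So the laws of $n_0$ samples under $\Pi_0'$ and $\Pi_1$ are within distance $1/4$.

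Let $\Pr_0$ describe the game in which all tables are drawn independently from $\Pi_0'$. Let $\Pr_B$ describe the same game with $\theta_B$ drawn from $\Pi_1$ instead. By (4), at most $K/4$ sets can have $n_B>n_0$. Hence some $B^*$ satisfies $\Pr_0[n_{B^*}>n_0]\le1/4$.

Generate the game from one list of samples for each feasible set: the $j$-th cohort with task set $A$ uses the $j$-th sample from the marginal on $A$. The list of $B\in\mathcal B$ depends on $\theta$ only through $\theta_B$, and the other lists do not depend on $\theta$. The lists are therefore independent, and only the list of $B^*$ has different laws under $\Pr_0$ and $\Pr_{B^*}$. The event $n_{B^*}>n_0$ depends on that list only through its first $n_0$ samples. Thus $\Pr_{B^*}[n_{B^*}>n_0]\le1/2$, and (4) gives
$$\mathbf E_{B^*}[\tau_{B^*}]\le\frac T2+Cn_0\le\frac{5T}8.\tag{7}$$

For each $\theta$ in the support of $\Pr_{B^*}$, Lemma 4.4 and (4) give
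$$R_T\ge\lambda_{B^*}\big(T-C-\mathbf E_\theta[\tau_{B^*}]\big)-\frac{\lambda T}8.$$
This remains true with $\lambda$ in place of $\lambda_{B^*}$. If the parenthesis is nonnegative, use $\lambda_{B^*}\ge\lambda$. Otherwise, use $R_T\ge0$. Averaging over $\theta$ and applying (7) and $C\le T/8$, the average regret is at least
$$\frac{\lambda T}8=\Omega\Big(\frac{\gamma\sqrt{bKmT}}{C^2L}\Big),$$
which implies (6).

*Case 2: $K<32C$.* Fix one $B\in\mathcal B$ and set all other tables to zero. Draw the entries of $\theta_B$ independently and uniformly from $\{\pm\epsilon\}$, where now $\epsilon^2=m/(128C^2bT)\le1$. Then $g_B=b\gamma\epsilon/2$, and Lemma 4.4 gives $\mathrm{OPT}_T\ge\beta MT+g_BT/(2C)$.

Fix $t$, and let $\mathcal G$ be generated by the algorithm's seed and all $z_s$ with $s\ne t$. Since $\mathbf E_\nu[\psi\mid c]=0$, the pair $(z_{t,B^-},c_{t,i_B})$ has its unperturbed law and is independent of $(\theta,\mathcal G)$. This pair and $\mathcal G$ determine whether the event in the definition of $Y_t$ occurs for $B$. Hence
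$$\mathbf E[Y_t]\le b\sum_up(u)\,\mathbf E\big|\mathbf E[\theta_B(u)\mid\mathcal G]\big|.$$

The last expectation is $\epsilon$ times the total variation distance between the laws of $(z_s)_{s\ne t}$ given $\theta_B(u)=\epsilon$ and given $\theta_B(u)=-\epsilon$. Coordinates outside $B$ are independent of the rest and can be ignored. By Lemma 4.5 with $J=1$ and $\rho\le1/(128C^2)$, this distance is at most $\sqrt{e^\rho-1}\le\sqrt{2\rho}\le1/(8C)$.

So $\mathbf E[Y_t]\le g_B/(4C)$, and the average regret is at least
$$\frac{g_BT}{4C}=\Omega\Big(\frac{\gamma\sqrt{bmT}}{C^2}\Big).$$
Since $b\ge1/(8C)$ and $K<32C$, this implies (6). ∎

## 5 Related Work

The closest work is that of Ito et al. [1], who introduced the model and proposed adding aborts. Their regret bound is used in Theorem 4.2(a).

Restarting a single randomized computation was studied by Luby, Sinclair and Zuckerman [2]. Cayci, Eryilmaz and Srikant [3] learn restart times in a bandit model. Under their distributional assumptions, they obtain regret $O(\log T)$ for finitely many cutoffs and $O(\sqrt{T\log T})$ for a continuum. Merlis et al. [4] show that preemption can lower the cost of learning in single-machine scheduling. In these models one task runs at a time and attempts are independent, so the effect studied here does not arise.

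Choosing tasks for the information they provide resembles online learning with costly features. Zolghadr et al. [5] prove a lower bound exponential in the number of features, and Atan and van der Schaar [6] give optimistic algorithms whose regret depends on the number of partial observations. Taken separately, the two factors of $d$ correspond to the classical hidden-arm argument [7] and to Assouad's method, which is our Case 2. We are not aware of an earlier regret lower bound for their product. The device behind Theorem 4.2(b) is to let one observation encode another through an unknown function. Chawla et al. [8] use the same idea to explain why fully adaptive strategies cannot be learned for correlated Pandora's boxes.

Moment matching is the standard tool for showing that an $\ell_1$ norm is hard to estimate [9, 10]. Versions with a large ratio between the two norms appear in tolerant testing [11]. Lemmas 4.5 and 4.6 are elementary forms of this method. Our contribution is to embed $K$ such problems in one task distribution, so that they cannot be sampled together and so that the norms determine the reward of arbitrary abort policies.

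Algorithm 1 follows the optimistic approach of UCRL2 [12], with the ideas of bounding the span of the value function [13] and exploiting factored transitions [14]. The records, the coins and Lemma 3.1 are specific to our problem.

## 6 Conclusion and limitation

Bandit task assignment has regret polynomial in its parameters, times $\sqrt{T\log T}$, with dependent tasks or with aborts, but not with both. With both and $M\ge2$, real rewards limit every algorithm to a fraction $C_{\rm l}/C_{\rm u}$ of the optimum. With $k$ reward values, a pure constraint and a long horizon, the role of $N$ is taken by $K(kC)^{M-1}$.

Our bounds on the minimax regret differ by factors $2^{O(M)}\mathrm{poly}(C,\log T)$, and we do not determine it for constraints that are not pure. The condition $T\ge d^3$ is used to fit $K$ signals into the single density (3), and the rate for shorter horizons is open. Algorithm 1 is not computationally efficient, as Proposition 2.3 leads one to expect. Finally, our lower bounds concern a benchmark that may abort. They do not limit the use of aborts to compete with the original benchmark of [1].

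## A Omitted Proofs

### A.1 Proof of Lemma 2.1

For (a), the decisions of round $t$ are made before anything about $z_t$ is seen. Afterwards, the policy sees $z_t$ only through the completions of that cohort, and these are listed in its record.

For (b), fix the seed and a history consistent with the policy. By induction on the rounds, this history occurs if and only if every $z_s$ agrees with what the history shows about cohort $s$. This is an intersection of events that each involve one $z_s$, and for an active cohort the event is $E_h$. The claim follows because the $z_s$ are independent. ∎

### A.2 Proof of Proposition 2.2

No member of a cohort completes before the cohort has run for $C_{\rm l}$ rounds. Hence the event that task $i$ starts in round $t$ and runs for at least $C_{\rm l}$ rounds is independent of $z_t$. Only such attempts can earn a reward.

If task $i$ runs for $T_i$ rounds in total, it has at most $T_i/C_{\rm l}$ such attempts. Its expected reward is therefore at most
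$$\frac{\mathbf E[r_{1i}]\,\mathbf E[T_i]}{C_{\rm l}}\le\frac{C_{\rm u}}{C_{\rm l}}q_i\mathbf E[T_i].$$
The running set is always feasible, so $\sum_iq_iT_i\le Tq^*$. ∎

### A.3 Proof of Proposition 2.3

Feige [15] showed that, for every $\eta>0$, it is NP-hard to distinguish set systems in which a prescribed number of sets cover the universe from those in which that many sets cover at most a fraction $1-1/e+\eta$ of it. We call the prescribed number $M-1$ and take the fraction to be $2/3$.

Create a task with reward $0$ for each set, and a main task with processing time $C$. Any $M$ tasks may run together, and $T=2C$. The distribution is as follows.

- With probability $1/C$, the main task has reward $1$ and all set tasks take two rounds.
- Otherwise, the main task has reward $0$ and a uniform element is drawn. The sets containing it take one round, and the others take two.

Suppose that a cover exists. Start it together with the main task. If a set task completes after one round, abort everything; otherwise wait for the main task. Repeat while at least $C$ rounds remain. A cycle has mean reward $1/C$ and mean length at most $2$. By Wald's identity, $\mathrm{OPT}_T\ge(T-C)/(2C)=1/2$.

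In the other case, apply Lemma 2.1(a) to a cohort containing the main task. Until that task completes, the rewarding draw looks the same as every draw whose element is not covered by the cohort. Together these draws have probability at least $1/3$. So a rule either earns nothing, or earns $1/C$ in expectation while running the main task for at least $C/3$ rounds in expectation. Hence $\mathrm{OPT}_T\le3T/C^2=6/C$. The two cases differ by a factor of at least $C/12$. ∎

### A.4 Proof of Lemma 3.1

From $x$, the player can abort everything, which proves the first inequality. From $\emptyset$, it can follow an optimal policy for $x$, simulating the cohorts of $x$ by drawing their outcomes from $Q$. The tasks that really run form a subset of a feasible set. Only the payoffs of the at most $M$ simulated attempts are lost, and these total at most $M$. ∎

### A.5 Proof of Theorem 4.1

It suffices to prove
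$$R_T=O\Big(M\sqrt{M(M+\ln T)HT}\Big),\tag{8}$$
and then to substitute (1) or $H\le NC$. If $H>T$, (8) follows from $R_T\le MT$. So assume $H\le T$, and let $S=\lfloor T/\ell\rfloor$.

Lemma 3.1 implies $V^P_{n+n'}(\emptyset)\le V_n^P(\emptyset)+V_{n'}^P(\emptyset)+M$. Hence
$$\mathrm{OPT}_T\le S\,V_\ell^P(\emptyset)+MS+M\ell.\tag{9}$$

Given the past, each visit to $h$ produces an outcome with law $P_h$. Apply the Azuma–Hoeffding inequality to each subset of $O_h$. The probability that an $n$-th visit occurs and then $\|\hat P_h-P_h\|_1>w$ is at most $2^{|O_h|}e^{-nw^2/2}$. By a union bound over $h$ and $n\le T$, the model $P$ is feasible in Step 3 of every phase with probability at least $1-1/T$. Phases in which $P$ is infeasible therefore contribute at most $M$ in total to the regret.

Consider a phase in which $P$ is feasible. Then $V_\ell^P(\emptyset)\le V_\ell^Q(\emptyset)$, and $P_h$ and $Q_h$ are within total variation distance $w(h)$.

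In a round with $n$ rounds of the phase remaining, let $F$ be the payoff plus $V_{n-1}^Q$ of the next state. Telescoping the Bellman equation for $Q$ gives
$$V_\ell^Q(\emptyset)-\mathbf E[\text{payoff of the phase}]=\mathbf E\sum_{\text{rounds}}\big(\mathbf E_Q[F]-\mathbf E_P[F]\big),$$
where the inner expectations are conditional on the state and action. By Lemma 3.1, $F$ lies in an interval of length $2M$. Both models draw outcomes independently across cohorts. So each summand is at most $2M\sum_hw(h)$, where the sum is over the records run in that round.

It remains to sum the widths. Let $N_h$ be the total number of visits to $h$. A record is visited at most once per round, and $\sum_hN_h\le MT$. At most $2\ell$ visits to $h$ occur in phases that begin with $n(h)\le\ell$. In any other phase, the $j$-th visit overall has $n(h)\ge j/2$. Thus the widths over all visits sum to at most
$$4\ell H+4\sum_h\sqrt{(|O_h|+3\ln T)N_h}\le4\ell H+4\sqrt{(M+2+3\ln T)HMT},$$
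by the Cauchy–Schwarz inequality and (2). Since $S$, $\ell$ and $\ell H$ are all $O(\sqrt{HT})$, combining this with (9) proves (8). ∎

### A.6 Proof of Theorem 4.2

(a) Theorem 4.1 of [1] states that their algorithm has regret $O(\Gamma_T)$ against the best policy without aborts, when every attempt started by round $T$ is credited. Under that convention, restarting each task of an optimal set as soon as it completes earns at least $Tq^*$, by Wald's identity. Removing the credit for unfinished attempts costs the algorithm at most $M$. So $\mathrm{ALG}_T\ge Tq^*-O(\Gamma_T)$, and Proposition 2.2 completes the proof.

(b) We may assume $\{1,2\}\in\mathcal A$. Give all other tasks reward $0$ and processing time $C_{\rm l}$. Fix a rational $\alpha\in(0,\min\{\eta,1\})$ and a large integer $n>T$ such that $\alpha n$ is an integer. Let $f:[n]\to\{0,1\}$ have exactly $\alpha n$ ones.

In round $t$, draw $I_t$ uniformly from $[n]$. Task 1 has processing time $C_{\rm l}$ and reward $I_t/n^2$. Task 2 has processing time $C_{\rm u}$ and reward $f(I_t)$.

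A policy that knows $f$ starts both tasks and reads $I_t$ from the reward of task 1. It lets task 2 continue only if $f(I_t)=1$, and it repeats while at least $C_{\rm u}$ rounds remain. By Wald's identity,
$$\mathrm{OPT}_T\ge\frac{\alpha(T-C_{\rm u})}{C_{\rm l}+\alpha C_{\rm u}}.\tag{10}$$

Now draw $f$ uniformly and fix an algorithm. Its seed, the vectors $z_s$ with $s\ne t$, and $I_t$ determine whether an attempt of task 2 starts in round $t$ and completes. If $I_t$ differs from every other $I_s$, the conditional mean of $f(I_t)$ given this information is at most $\alpha n/(n-T)$. The probability that $I_t$ equals some other $I_s$ is at most $T/n$. At most $T/C_{\rm u}$ attempts of task 2 complete. So, on average over $f$,
$$\mathrm{ALG}_T\le\frac{\alpha n}{n-T}\cdot\frac T{C_{\rm u}}+\frac{T^2}n+\frac Tn.$$

For $n$ large enough, some $f$ therefore has $\mathrm{ALG}_T\le\alpha T/C_{\rm u}+1$. The ratio of this bound to (10) tends to $C_{\rm l}/C_{\rm u}+\alpha$ as $T\to\infty$. The claim follows with $\kappa=\alpha/(4C_{\rm u})$. ∎

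### A.7 Proof of Lemma 4.4

We first compute the expected reward that a running attempt earns in the current round, given the history. By Lemma 2.1(b), it depends only on the record $h$ of its cohort. For a cohort of fewer than $M$ tasks, the law is a product of $\nu$, so the answer is $\beta$.

Consider a running member $i$ of a cohort with task set $B$ and age $a\le C-1$. We need the ratio
$$\frac{\mathbf E\big[r_i\mathbf 1[c_i=a+1]\mathbf 1_{E_h}\big]}{\Pr[E_h]}.$$
The event $E_h$ restricts the leader either to a value with $c<C$, where $\psi=0$, or to an event $\{c>j\}$, on which $\psi$ integrates to zero. So the perturbation does not affect the denominator. For the same reasons, it affects the numerator only if $i=i_B$ and $a+1=C$.

Even then it vanishes unless every member of $B^-$ has completed, because the sign of a running or aborted member integrates to zero. In the remaining case, $\mathbf E_\nu[r\psi\mid c=C]=\beta(1-\beta)$, so the ratio is $\beta+\beta(1-\beta)\theta_B(u_B)\chi_B$. Every policy therefore has expected reward
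$$\beta\sum_{t=1}^T\mathbf E[\text{number of tasks running in round }t]+\sum_{t=1}^T\mathbf E[Y_t].\tag{11}$$

For one cohort with task set $B$ handled by a rule, let $Y$ be its bonus and let $\tau\in[C]$ be the running time of its leader. Define $\lambda_B$ as the maximum of $\mathbf E[Y]/\mathbf E[\tau]$ over the finitely many rules. The pair $(z_{B^-},c_{i_B})$ has its unperturbed law, so
$$\mathbf E[Y]\le\beta(1-\beta)\,\mathbf E\big[(\theta_B(u_B)\chi_B)^+\mathbf 1[c_{i_B}=C]\big]=g_B.$$
Equality holds for the rule that aborts only the leader, just before its $C$-th round, and only if $\theta_B(u_B)\chi_B\le0$. This quantity is known by then. Hence $g_B/C\le\lambda_B\le g_B$.

Applying Lemma 2.1(a) to each round gives $\sum_t\mathbf E[Y_t]\le\sum_B\lambda_B\mathbf E[\tau_B]$. Together with (11), this proves the claim about $\mathrm{ALG}_T$.

For $\mathrm{OPT}_T$, fix $B$. Start a cohort with task set $B$ and follow a rule attaining $\lambda_B$. When its leader stops, abort everything and start the next such cohort, provided that at least $C$ rounds remain. Whenever a task of $B$ would be idle, run an attempt of it for a single round. These extra attempts have no bonus, since $C\ge2$.

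Exactly $M$ tasks run in every round. The main cohorts form independent, identically distributed cycles of total length at least $T-C$. By Wald's identity, their expected total bonus is at least $\lambda_B(T-C)$, and (11) completes the proof. ∎

### A.8 Proof of Lemma 4.5

Let $\mu$ be the marginal on $B$ when $\theta_B(u)=0$, and let $\zeta=\mathbf 1[u_B=u]\chi_B\psi(z_{i_B})$. Where $\zeta\ne0$, the measure $\mu$ agrees with $\nu^{\otimes B}$. So the marginal with $\theta_B(u)=y$ has density $1+y\zeta$ with respect to $\mu$, and
$$\mathbf E_\mu[\zeta]=0,\qquad\mathbf E_\mu[\zeta^2]=p(u)b\le b/m.$$

For a random $y$, the $n$ samples have density $\sum_j\mathbf E[y^j]\,e_j(\zeta_1,\dots,\zeta_n)$ with respect to $\mu^{\otimes n}$, where $e_j$ is the $j$-th elementary symmetric polynomial. Under $\mu^{\otimes n}$ the $e_j$ are orthogonal, and $\mathbf E[e_j^2]\le\binom nj(b/m)^j$.

The $j$-th moments of the two laws agree for $j<J$ and otherwise differ by at most $2\epsilon^j$. The squared $L^2$ distance between the two densities is therefore at most $4\sum_{j\ge J}\rho^j/j!$. The total variation distance is at most half the $L^2$ distance. ∎

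### A.9 Proof of Lemma 4.6

For $y$ in $\{0,\delta,1,2,\dots,L\}$, let $\omega_y=\prod_{y'\ne y}(y^2-y'^2)^{-1}$, where $y'$ ranges over the same set. These are the coefficients of a divided difference of order $L+1$ at the points $y^2$. Hence
$$\sum_y\omega_yy^{2j}=0\qquad(0\le j\le L).\tag{12}$$

The signs of the $\omega_y$ alternate. Let $\xi_0$ take the values $y$ for which $\omega_y$ has the sign of $\omega_0$, with probabilities proportional to $|\omega_y|$. Define $\xi_1$ in the same way on the remaining values, which are all at least $\delta$. By (12) with $j=0$, the two normalizing constants are equal. So (12) says that the even moments up to order $2L$ agree.

Finally, $|\omega_0|^{-1}=\delta^2(L!)^2$, and $|\omega_j|^{-1}=\frac12(j^2-\delta^2)(L-j)!\,(L+j)!$ for $1\le j\le L$. Therefore
$$\Pr[\xi_0=j]\le\frac{|\omega_j|}{|\omega_0|}=\frac{2\delta^2}{j^2-\delta^2}\cdot\frac{(L!)^2}{(L-j)!\,(L+j)!}\le\frac{3\delta^2}{j^2}.$$
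Since $\xi_0$ never equals $\delta$, we obtain $\mathbf E[\xi_0]\le3\delta^2\sum_{j=1}^L1/j\le6\delta^2\sqrt L$. ∎
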